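# The trade-off between depth and local memory in exact decentralized set-valued state estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask how small the local observers of an exact decentralized state estimator for an $n$-state machine can be. The observers are deterministic finite automata. Their number and the fusion rule are unrestricted, and they may pass their states along an acyclic graph of depth $d$. We exhibit a chain-decomposable machine for which every exact network contains a directed path that stores at least $n$ bits, less two bits per observer on the path. For chain-decomposable machines and $d\le n/8$, the worst-case memory of the largest observer lies between $\Omega((n/d)\log(d+1))$ and $O((n/d)\log n)$ bits. It is therefore $\Theta((n/d)\log n)$ when also $d\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. For arbitrary finite machines, depth $3n$ and $\max\{n,3\}$ states per observer always suffice, while observers of polynomial size need depth $\Omega(n)$ in the worst case.

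## I. Introduction

The set-valued observer of a machine with $n$ states can have $2^n$ states. Decentralized estimation tries to replace it by many small observers whose outputs are fused. Bajcinca and Kouhi [1], building on [2], run observers on aggregated signals and intersect their outputs. They show that a suitable aggregation makes the result exact for *chain-decomposable* machines. They anticipate a substantial saving in complexity, and leave the search for a decomposition of minimal complexity to future work.

This article studies how much can be saved in the size of the local observers. We allow any finite number of observers, full access to the external signal, any fusion rule, and communication along an acyclic graph. The scheme of [1] has depth one. In the worst case, depth turns out to be the decisive resource:

1. There is an $n$-state chain-decomposable machine for which every exact network has a directed path with $\sum_\nu(\lfloor\log_2 m_\nu\rfloor+2)\ge n$. Here $m_\nu$ is the number of states of observer $\nu$. Thus, up to two bits per observer, one path holds as much memory as the monolithic observer (Theorem 1).
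2. For chain-decomposable machines, the optimal worst-case local memory at depth $d$ is $\Theta((n/d)\log n)$ bits if $n^\varepsilon\le d\le n/8$. At fixed depth it is $\Theta(n)$ bits, with a coefficient that tends to zero as the depth grows. In between, our bounds differ by at most a logarithmic factor (Theorem 4(i)).
3. For the class of all finite machines, the depth needed for observers of polynomial size is $\Theta(n)$ (Theorem 4(ii)).

The closest earlier lower bounds come from the problem of separating words. Ebrahimnejad [3] showed that reversing two words can change the size of a smallest separating automaton by an unbounded amount. Nicol [4] obtained an exponential gap. In our terms, this gives a bound of $2^{\Omega(n)}$ states for observers that do not communicate. Margolis and Steinberg [5] proved the related fact that the opposite of the full transformation monoid has minimal faithful degree $2^n$.

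These results do not cover communicating observers, which are much stronger. The Krohn–Rhodes theorem [6], [7] yields small components if depth is unrestricted. Communication lower bounds for layered recurrent models, such as [8], concern the total memory of a layer. In our model that total is unlimited, and an observer may read all of it. The obstruction studied here is also independent of partial observation, which underlies undecidability results such as [9].

Section II fixes the notation. Section III introduces observer networks, derives the lower bounds, and gives the decomposition algorithms. Section IV lists what remains open.

## II. Preliminaries

### A. Notation & conventions

We write $[k]=\{1,\dots,k\}$, and logarithms have base two. The set of finite strings over a signal space $W$ is $W^*$.

An *automaton* over $W$ is a finite nonempty set $Q$ with a map $q\mapsto q\omega$ for each $\omega\in W$. Strings act from left to right, and they act on pairs by $(q,q')w=(qw,q'w)$. We use the following standard fact about finite semigroups.

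*Lemma 1:* Let $Q$ be an automaton and $L\subseteq W^*$ a submonoid. There is an $e\in L$ that induces an idempotent map on $Q$ and has the following property. With $C=Qe$, the string $we$ permutes $C$ for every $w\in L$. In particular, every $w\in L$ is injective on $C$, and there is a $\bar w\in L$ such that $w\bar w$ fixes $C$ pointwise.

*Proof:* Choose $e\in L$ with $|Qe|$ minimal, and replace it by a power that induces an idempotent. The set $Cwe=Qewe$ lies in $C$ and, by minimality, has at least $|C|$ elements. Take $\bar w=e(we)^{|C|!-1}$. ∎

### B. Machines & state sets

As in [1], a finite state machine is a tuple $P=(X,W,\Delta,X)$ with transition relation $\Delta\subseteq X\times W\times X$. It is non-blocking, and all its states are initial.

The *predicted* state set $\rho(w)$ consists of the end states of the paths labeled by $w$. The *estimated* state set is $\chi(w\omega)=\rho(w)\cap\chi(\omega)$, where $\chi(\omega)$ is the set of states at which $\omega$ is enabled. We work with $\rho$. It determines $\chi$ once the current symbol is known. Conversely, $\chi(w\iota)=\rho(w)$ if $\iota$ is an idle symbol, that is, one whose transitions are the self-loops at all states.

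A machine is chain-decomposable in the sense of [1] exactly when

$$(\xi',\omega,\xi)\in\Delta,\ (\xi'',\omega,\xi)\in\Delta\ \Longrightarrow\ \xi'=\xi''. \tag{1}$$

Indeed, (1) is part of the definition of a non-deterministic chain, and under (1) the transitions of each single symbol form such a chain. We take (1) as the definition.

## III. Hierarchical computation

### A. Observer networks

*Definition 1:* A *network* over $W$ is a finite directed acyclic graph whose vertices are called observers. Write $\mu\prec\nu$, and call $\mu$ an ancestor of $\nu$, if $\mu\ne\nu$ and a directed path leads from $\mu$ to $\nu$. Observer $\nu$ has a finite state set $Q_\nu$, an initial state, and an update rule

$$q_\nu^+=\delta_\nu\big(q_\nu,\ \omega,\ (q_\mu)_{\mu\prec\nu}\big). \tag{2}$$

The *depth* is the largest number of observers on a directed path. The *local size* is $\max_\nu|Q_\nu|$. The network is *exact* for $P$ if some fusion map $\Phi:\prod_\nu Q_\nu\to2^X$ returns $\rho(w)$ after every $w\in W^*$.

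A network is itself an automaton on the set $\prod_\nu Q_\nu$ of global states. So is every subnetwork that is closed under taking ancestors. An observer can compute the updated states of its ancestors from the arguments in (2), so communication without delay is included. We count states only, and place no restriction on the maps $\delta_\nu$ and $\Phi$.

*Example 1:* In the scheme of [1] the graph has no edges. Each observer is the subset automaton of a distributed machine, and $\Phi$ is intersection.

Other fusion rules can be very economical. Suppose that each state of $P$ has at most one successor per symbol. Then one observer with $n+1$ states can follow the path from each initial state, and the union of the results is exact. No such scheme exists in general under the time-reversed condition (1), as we show next. ∎

### B. Copy machines

Think of cells $0,1,\dots,n$, of which cell $0$ is read-only. Introduce the signal space

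$$W_n=\{(i\leftarrow j);\ 1\le i\le n,\ 0\le j\le n\}.$$

The symbol $\omega=(i\leftarrow j)$ copies cell $j$ into cell $i$. Its *origin map* $f_\omega$ sends $i$ to $j$ and fixes every other index. For strings we put $f_{uv}=f_u\circ f_v$. After $w$, cell $i$ thus holds the initial content of cell $f_w(i)$.

*Definition 2:* The *copy machine* $P_n$ has state set $X=[n]$ and signal space $W_n$. It has a transition $(\xi,\omega,\xi')$ exactly when $f_\omega(\xi')=\xi$.

This machine satisfies (1) and has the idle symbol $\iota=(1\leftarrow1)$. Its predictions are

$$\rho(w)=\{i\in[n];\ f_w(i)\ne0\}. \tag{3}$$

*Example 2:* For $n=3$ and $w=(2\leftarrow0)(3\leftarrow2)(2\leftarrow1)$, the origins of cells $1,2,3$ are $1,1,0$. Hence $\rho(w)=\{1,2\}$. ∎

Let $k\le n$ and $v\in W_k^*$. A string $w\in W_n^*$ *acts as $v$ on $[k]$* if $f_w$ and $f_v$ agree on $[k]$. This relation is compatible with concatenation. We call $w$ *$k$-neutral* if $f_w$ fixes $[k]$ pointwise. Such a string may overwrite the first $k$ cells, provided that it restores them.

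### C. Masking

The lower bounds rest on using a few spare cells to hide a copy operation from two simultaneous runs of an observer.

*Definition 3:* Let $\pi$ be a pair of states of an automaton over $W_{k+c}$, where $k,c\ge1$, and let $i\in[k]$. A *mask* for $(\pi,i)$ is a pair of $k$-neutral strings $y,y'$ such that

$$\pi y=\pi y',\qquad f_y(k+1)=k+1,\qquad f_{y'}(k+1)=i. \tag{4}$$

The automaton is *$k$-maskable* if every $(\pi,i)$ has a mask.

For an automaton with $m$ states, counting pairs gives masks with about $2\log m$ spare cells. The next lemma removes the factor two.

Consider a register with cells $1,\dots,s$ holding bits, and two read-only cells $\mathsf F,\mathsf T$ holding $0$ and $1$. Let $R_s$ consist of the symbols $(i\leftarrow j)$ with $i\in[s]$ and $j\in[s]\cup\{\mathsf F,\mathsf T\}$. These act on $\{0,1\}^s$. Origin maps and neutrality are defined as before.

*Lemma 2:* Let $Q$ be an automaton over $R_s$, and let $\Gamma\subseteq Q\times Q$ be nonempty and closed under all symbols. Suppose that $\ell:\Gamma\to\{0,1\}^s$ satisfies $\ell(\pi\omega)=\ell(\pi)\omega$ for all $\pi\in\Gamma$ and $\omega\in R_s$. Then $|Q|\ge2^s$.

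*Proof:* A *$k$-fan* is a set of $2^k$ pairs in $\Gamma$ whose labels $\ell$ are pairwise different on $[k]$, and which all share their first coordinate or all share their second. The remaining coordinates are its *leaves*, and they are pairwise distinct.

A $0$-fan exists, and an $s$-fan proves the lemma. We assume $|Q|<2^s$ and reach a contradiction by turning a $k$-fan, $k<s$, into a $(k+1)$-fan.

Apply Lemma 1 to the monoid $L$ of $k$-neutral strings. Such strings map $k$-fans to $k$-fans. After applying $e$, we may therefore assume that all leaves lie in $C$. For $q,q'\in C$, write $q\sim q'$ if $q'\in qL$. By Lemma 1 this is an equivalence relation.

Put $D=[k]\cup\{\mathsf F,\mathsf T\}$. Say that $q\in C$ *confuses* $a,b\in D$ if there are $u,v\in L$ with

$$qu=qv,\qquad f_u(k+1)=a,\qquad f_v(k+1)=b. \tag{5}$$

This is symmetric in $a,b$ and holds trivially for $a=b$. It depends only on the class of $q$, since a prefix from $L$ does not change origins in $D$.

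*Step 1: some leaf confuses all pairs.* Suppose otherwise. For each class containing a leaf, fix a pair $a\ne b$ that it does not confuse. For a leaf $q$ of that class and $x\in\{a,b\}^{\{k+1,\dots,s\}}$, consider the state $qw_x$, where

$$w_x=(k+1\leftarrow x_{k+1})\cdots(s\leftarrow x_s)\in L.$$

There are $2^k2^{s-k}>|Q|$ choices of $(q,x)$. Hence $qw_x=q'w_{x'}$ for two different choices.

Then $q'=qg$ with $g=w_x\bar w_{x'}\in L$. So $q\sim q'$, and both leaves use the same pair $a,b$. If $x=x'$, injectivity on $C$ gives $q=q'$, which is excluded. Thus $x_j\ne x'_j$ for some $j$. The strings $w_x(k+1\leftarrow j)$ and $gw_{x'}(k+1\leftarrow j)$ now show that $q$ confuses $a,b$, a contradiction.

*Step 2: such a leaf $q$ yields a larger fan.* Take $a\in[k]$ and $b\in\{\mathsf F,\mathsf T\}$, with $u,v$ as in (5). The string $z=u(a\leftarrow k+1)$ lies in $L$. Therefore $v(a\leftarrow k+1)\bar z$ sends $q$ to $qz\bar z=q$. On $[k]$ it acts as $(a\leftarrow b)$.

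Apply such strings to the pair of the fan whose leaf is $q$. We obtain $2^k$ pairs in $\Gamma$ that have $q$ in the same coordinate and show all labels on $[k]$. Finally, apply to each of them both strings of (5) for $(a,b)=(\mathsf F,\mathsf T)$. The resulting $2^{k+1}$ pairs form a $(k+1)$-fan. ∎

For small automata we can do better by also permuting the protected cells. We use the following consequence of [10, Theorem 5.2B], which plays a similar role in lower bounds for symmetric circuits [11].

> If $N>8$, $1\le t\le N/4$, and $G\le\mathrm{Sym}(N)$ has index less than $\binom Nt$, then there is a set $Y$ with $|Y|<t$ such that $G$ contains every even permutation fixing $Y$ pointwise.

*Lemma 3:* An automaton with $m$ states over $W_{k+c}$ is $k$-maskable in each of the following cases:

(i) $c=\lfloor\log m\rfloor+2$;

(ii) $c=2t+2$, where $k\ge8$, $1\le t\le k/4$ and $m^2<\binom kt$.

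*Proof:* Fix $\pi$ and $i$.

(i) Use cells $k+2,\dots,k+c$ as a register of length $s=c-1$, so that $m<2^s$. Let cell $k+1$ serve as $\mathsf F$ and cell $i$ as $\mathsf T$. Let $w_0$ copy $\mathsf F$ into every register cell. For $w\in R_s^*$, the string $w_0w$ is $(k+1)$-neutral and gives each register cell the origin $\mathsf F$ or $\mathsf T$.

By Lemma 2, applied to $\Gamma=\{\pi w_0w;\ w\in R_s^*\}$, the pair $\pi w_0w$ cannot determine this pattern of origins. So there are $w,w'$ with $\pi w_0w=\pi w_0w'$, and a register cell $z$ with origin $k+1$ under $w_0w$ and origin $i$ under $w_0w'$. Appending $(k+1\leftarrow z)$ to both strings gives a mask.

(ii) Put $N=k+2t+1$. Call the $t+1$ cells $k+1,\dots,k+t+1$ the $\mathsf F$-cells, and the next $t$ cells the $\mathsf T$-cells. Let $w_0$ copy cell $k+1$ into all $\mathsf F$-cells and cell $i$ into all $\mathsf T$-cells.

Let $L$ be the monoid of strings whose origin map restricts to a permutation of $[N]$. Every permutation occurs, since two cells can be exchanged through the spare cell $N+1$.

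Choose $w_1\in L$ so that $\pi_1=\pi w_0w_1$ lies in a terminal strongly connected component of the action of $L$ on pairs. By appending a string from $L$, we can make $w_1$ $N$-neutral. Consider the group

$$G=\{f_w|_{[N]};\ w\in L,\ \pi_1w=\pi_1\}.$$

For each pair $\pi'\in\pi_1L$, fix a string in $L$ leading from $\pi'$ back to $\pi_1$, and let $\tau_{\pi'}$ be its permutation. If $w\in L$ and $\pi_1w=\pi'$, then $f_w|_{[N]}\in G\tau_{\pi'}^{-1}$. Thus $G$ has index at most $m^2<\binom Nt$.

Let $Y$ be the set given by the quoted theorem. At least two $\mathsf F$-cells and one $\mathsf T$-cell lie outside $Y$, so $G$ contains the $3$-cycles on these cells. Hence some $k$-neutral string $\lambda$ fixes $\pi_1$, while $f_\lambda$ sends an $\mathsf F$-cell $z$ to a $\mathsf T$-cell. A mask is given by

$$y=w_0w_1(k+1\leftarrow z),\qquad y'=w_0w_1\lambda\,(k+1\leftarrow z).$$ ∎

### D. Blind networks

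We now pass from one pair of runs of one observer to all runs of a network.

*Definition 4:* A network over $W_n$ is *$k$-blind*, $1\le k\le n$, if there are strings $h(\omega)\in W_n^*$, $\omega\in W_k$, with two properties. Each $h(\omega)$ acts as $\omega$ on $[k]$, and all $h(\omega)$ induce the same idempotent map on the global states.

We extend $h$ to strings by concatenation. A $k$-blind network is also $k'$-blind for $1\le k'\le k$.

The next statement is the core of the lower bounds. It shows that the spare cells needed for masking add up only along directed paths. Its second step treats pairs of states one at a time, in the spirit of the construction for non-communicating automata in [3].

*Proposition 1:* Consider a network over $W_n$, and let $1\le k\le n$. Assign to each observer an integer $c_\nu\ge1$ such that, for every $l\ge k$, every automaton with $|Q_\nu|$ states over $W_{l+c_\nu}$ is $l$-maskable. If $\sum c_\nu\le n-k$ along every directed path, then the network is $k$-blind.

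*Proof:* We use induction on the number of observers, for all $k$ at once. For the empty network take $h(\omega)=\omega$. For a nonempty network the hypothesis gives $k<n$.

Let $\mathcal N_\nu$ be the subnetwork consisting of $\nu$ and its ancestors. Call a pair of states of $\mathcal N_\nu$ *local* if its two members agree on all ancestors of $\nu$. Strings map local pairs to local pairs.

*Step 1: every local pair has a mask over $W_n$, for every $i\in[k]$.* Each path among the ancestors of $\nu$ extends to a path ending at $\nu$. Its weight is therefore at most $n-k-c_\nu$. By induction, the network of ancestors is $(k+c_\nu)$-blind, with strings $h_\nu(\omega)$.

Apply $h_\nu(\iota)$ to the local pair. It becomes $((\alpha,q),(\alpha,q'))$, where the ancestor state $\alpha$ is fixed by every $h_\nu(\omega)$. The equation

$$(\alpha,q'')\,h_\nu(\omega)=(\alpha,\,q''\cdot\omega),\qquad q''\in Q_\nu,$$

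thus defines an ordinary automaton on $Q_\nu$ over $W_{k+c_\nu}$. Let $y,y'$ be a mask for $((q,q'),i)$ in this automaton. Then $h_\nu(\iota y)$ and $h_\nu(\iota y')$ form a mask for the original local pair.

*Step 2: the masks can be combined.* Apply Lemma 1 to the whole network and the monoid of $k$-neutral strings, obtaining $e$ and $C$. Fix $\omega=(i\leftarrow j)\in W_k$.

List all pairs of distinct elements of $C$ as $(\gamma_a,\gamma'_a)$, $a=1,\dots,K$. Let $\nu_a$ be a $\prec$-minimal observer on which $\gamma_a$ and $\gamma'_a$ differ. Their restrictions to $\mathcal N_{\nu_a}$ form a local pair $\pi_a$ with distinct members.

For $a=1,\dots,K$ in turn, choose a mask $y_a,y'_a$ for the index $i$ and the local pair $\pi_a(k+1\leftarrow j)y_1\cdots y_{a-1}$. Put

$$x=(k+1\leftarrow j)\,y_1\cdots y_K\,(i\leftarrow k+1)\,e. \tag{6}$$

Every $y_a$ is $(k+1)$-neutral, so $x$ acts as $\omega$ on $[k]$.

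Let $x_a$ be obtained from $x$ by replacing $y_a$ with $y'_a$. By (4), we have $\pi_ax=\pi_ax_a$. In $x_a$, the factor $y'_a$ copies cell $i$ into cell $k+1$, and the symbol $(i\leftarrow k+1)$ copies it back. So $x_a$ is a $k$-neutral string followed by $e$, and it permutes $C$.

Consequently, $x_a$ maps the set of restrictions of elements of $C$ to $\mathcal N_{\nu_a}$ onto itself, and hence bijectively. The two members of $\pi_ax_a=\pi_ax$ are therefore distinct. This gives $\gamma_ax\ne\gamma'_ax$.

Since this holds for every $a$, and $x$ ends with $e$, the string $x$ permutes $C$. Put

$$h(\omega)=e\,x^{|C|!}.$$

This string induces the same map as $e$. It acts as $\omega$ on $[k]$ because $f_\omega$ is idempotent. ∎

Blindness rules out exactness. In a $1$-blind network, follow each of $h(1\leftarrow1)$ and $h(1\leftarrow0)$ by a string that copies cell $1$ into cells $2,\dots,n$. Both strings lead to the same global state. By (3), their predictions are $X$ and $\emptyset$.

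In a $2$-blind network, follow each of $h(2\leftarrow2)$ and $h(2\leftarrow0)$ by a string that copies cell $2$ into cells $3,\dots,n$. This gives strings $u,v$ that lead to the same global state and satisfy

$$\rho(u)=X,\qquad\rho(v)=\{1\}. \tag{7}$$

The machine can generate both strings. Every fusion rule that never excludes a possible state must then return all of $X$ after $v$, although $v$ determines the state uniquely.

Proposition 1 and Lemma 3(i), with $k=1$ and $k=2$, now give the first main statement.

*Theorem 1:* Every network that is exact for $P_n$ contains a directed path along which

$$\sum_\nu\big(\lfloor\log|Q_\nu|\rfloor+2\big)\ \ge\ n. \tag{8}$$

If $n\ge2$ and this sum is at most $n-2$ along every path, then two strings satisfying (7) lead to the same global state.

*Example 3:* An exact network of depth ten for $P_{1000}$ contains an observer with at least $2^{98}$ states. This holds however many observers are used. ∎

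For larger depths, Lemma 3(ii) gains a factor of order $\log d$.

*Theorem 2:* Let $n\ge16$, $1\le d\le n/8$ and $t=\lfloor n/(8d)\rfloor$. Consider a network over $W_n$ of depth at most $d$ and local size $m<(4d)^{t/2}$. Then two strings satisfying (7) lead to the same global state. In particular, the network is not exact for $P_n$.

*Proof:* Put $k=\lceil n/2\rceil$. Then $k\ge8$ and $1\le t\le k/4$. For every $l\ge k$,

$$m^2<(4d)^t\le(k/t)^t\le\binom lt .$$

By Lemma 3(ii), we may take $c_\nu=2t+2$ for all $\nu$. Every path has weight at most $d(2t+2)\le4dt\le\lfloor n/2\rfloor=n-k$. By Proposition 1 the network is $k$-blind, and hence $2$-blind. ∎

These bounds on exact networks extend in three directions.

*Remark 1 (feedback):* In a communication graph with cycles, each strongly connected component can be merged into one observer. The bounds then apply to the components and their joint state sets.

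*Remark 2 (clocks):* Time-varying update and fusion rules do not help. Color each pair of times $t<t'$ by the fusion map at time $t$, together with the global maps induced from $t$ to $t'$ by the strings $\omega\iota^{t'-t-1}$, $\omega\in W_n$. Ramsey's theorem gives an infinite homogeneous set of times. Feeding $\iota$ at all other times turns an exact time-varying network into an exact time-invariant one, with the same graph and state sets.

*Remark 3 (three symbols suffice):* For $n\ge2$, take the states $0,\dots,n+1$ and symbols $\alpha,\beta,\tau$ with the following predecessor maps:

- $f_\alpha$ adds one modulo $n+2$;
- $f_\beta$ exchanges $1$ and $2$, sends $n+1$ to $0$, and fixes the other states;
- $f_\tau$ is the identity, except that state $0$ has no predecessor.

On $Y=\{0,\dots,n\}$, the maps $f_\beta$, $f_\beta^2f_\alpha$ and $f_\beta^2f_\alpha^2$ are the transposition $(1\ 2)$, the cycle $(0\ 1\cdots n)$ and a map of rank $n$. They therefore generate all self-maps of $Y$.

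Choose strings $g(\omega)\in\{\alpha,\beta\}^*$ with $f_{g(\omega)}|_Y=f_\omega$. The prediction after $\tau g(w)$, intersected with $Y$, equals (3). Reading each $g(\omega)$ as one step converts an exact network for this machine into one for $P_n$, with the same graph and state sets. The size bounds thus hold for a chain-decomposable machine with $n+2$ states and three symbols.

### E. Decomposition algorithms

Represent each symbol of $P$ by its Boolean transition matrix. Then $\rho(w)$ is the set of nonzero columns of the product along $w$. We identify each row with the set of positions of its ones.

Let $\mathcal B$ be the class of all Boolean matrices. Let $\mathcal C$ be the class of those with at most one $1$ in each column, that is, with pairwise disjoint rows. Both classes are closed under products. Condition (1) says that all transition matrices lie in $\mathcal C$.

Fix $\mathcal M\in\{\mathcal B,\mathcal C\}$, and let $\mathcal M_r$ be the set of its $r\times r$ members. A matrix in $\mathcal M_r$ *factors through $r'$* if it equals $UV$, with $U,V\in\mathcal M$ of sizes $r\times r'$ and $r'\times r$. For $r'=0$ this means that it is zero.

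A product factors through $r'$ if one of its factors does. A matrix with at most $r'$ nonzero rows factors through $r'$: let $V$ list these rows, padded with zero rows, and let $U$ put them back in place.

*Definition 5:* A network over $\mathcal M_r$ is a *multiplier* if its global state determines the product of all symbols read so far.

An *$(r,r')$-reducer* is a network over $\mathcal M_r$ with a rule that decides, from the global state and the current symbol, whether to cut the input after that symbol. The product of each completed block must factor through $r'$. The global state must determine the *open product*, which is the product of the symbols read since the last cut.

Reducing the rank in stages is a classical device in proofs of the Krohn–Rhodes theorem [7]. We need the following form of it.

*Lemma 4:* An $(r,r')$-reducer of depth $d_1$ and a multiplier for $\mathcal M_{r'}$ of depth $d_2$ can be combined into a multiplier for $\mathcal M_r$ of depth at most $d_1+d_2+1$. The additional observers have at most three states.

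*Proof:* Fix one factorization for each matrix that factors through $r'$. Let $U_aV_a$ be the factorization of the $a$-th completed block. When that block closes, $U_a$ and $V_a$ are functions of the reducer's state and the current symbol.

Add one layer that reads the reducer. It stores the entries of $U_1$ and of the latest $V_a$, each in an observer with states "unset", $0$ and $1$. A further bit records whether any block has closed.

The given multiplier reads both the reducer and this layer. When block $a\ge2$ closes, it processes the symbol $V_{a-1}U_a$. At all other times it keeps its state. After $a\ge1$ blocks, with open product $H$, the total product is

$$U_1\,\big[(V_1U_2)\cdots(V_{a-1}U_a)\big]\,V_a\,H .$$

The global state determines all four factors. Before the first cut, the total product is $H$. ∎

The next lemma gives three reducers. In each of them, an observer must learn when to restart without information from its descendants. Part (iii) is related to the bound of Rhodes on the group complexity of binary relations [12], and to the structure of Hall relations [13].

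*Lemma 5:* Let $1\le s\le r\le n$ and $n\ge2$. The following reducers exist:

(i) for $\mathcal C$, an $(r,r-s)$-reducer of depth $2$ and local size at most $n^{2s}$;

(ii) for $\mathcal C$, an $(r,r-s)$-reducer of depth $\lceil r/s\rceil+2$ and local size at most $(n+1)\sum_{i\le3s}\binom ni$;

(iii) for $\mathcal B$, an $(r,r-1)$-reducer of depth at most $2$ and local size at most $r$.

*Proof:* (i) The first observer stores the unordered family of nonempty rows of the open product. On each symbol it replaces every member by its image and discards empty sets. If at most $r-s$ sets remain, it cuts and returns to the family of all singletons. The completed block then has at most $r-s$ nonzero rows.

A stored family consists of more than $r-s$ disjoint nonempty sets. Call the least element of each set its leader. Fewer than $s$ elements of $[r]$ are not leaders. The family is determined by listing these elements, each with its leader or with a mark saying that it lies in no set. There are thus at most $\sum_{i<s}r^{2i}\le n^{2s}$ families, and every row has at most $s$ elements.

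The second layer has one observer per row of the open product. Each has at most $(r+1)^s\le n^{2s}$ states and restarts at every cut.

(ii) Put $p=\lceil r/s\rceil$. A chain of $p$ observers stores disjoint sets $Y_1,\dots,Y_p\subseteq[r]$ and reference sizes $z_1,\dots,z_p$.

To *refill from $j$* means the following. Split $[r]\setminus(Y_1\cup\dots\cup Y_{j-1})$, in increasing order, into new sets $Y_j,Y_{j+1},\dots$ of size $2s$. The last nonempty set may be smaller, and all later sets are empty. Then put $z_l=|Y_l|$ for $l\ge j$.

Initially we refill from $1$. On each symbol, every $Y_l$ is replaced by its image. If $\big||Y_l|-z_l\big|\ge s$ for some $l$, the least such index $j$ *fires*, and we refill from $j$. The update of observer $l$ depends only on the symbol and on observers $1,\dots,l$.

Refilling is always possible. Indeed, the procedure maintains the invariant that $z_j>0$ implies $z_l=2s$ for all $l<j$. A firing index $j$ has $z_j>0$, because empty sets stay empty. So $|Y_l|>s$ for $l<j$, and at most $r-(j-1)s\le(p-j+1)s$ elements are left to distribute. All stored sets have fewer than $3s$ elements, and they cover $[r]$ after each refill.

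The firings divide the input into *epochs*. Every row of the product of an unfinished epoch lies in one of the sets $Y_l$. Layer $p+1$ stores these rows, one per observer, together with a counter of epochs modulo $p+1$. Layer $p+2$ stores, bit by bit, the products of the finished epochs of the current block. We cut after every $p+1$ epochs. The open product is then determined by the global state, and the size bound holds.

Two of the $p+1$ firings in a block have the same index $j$. Consider the later one. The last refill of $Y_j$ before it takes place at or after the earlier one. So the symbols following that refill, up to the later firing, form a factor of the block. Their product maps a set $Y$ onto a set $Y'$ with $\big||Y'|-|Y|\big|\ge s$.

The rows of this product are disjoint. It therefore has at most $\min\{|Y|,|Y'|\}$ nonzero rows indexed by $Y$, and at most $r-\max\{|Y|,|Y'|\}$ others. The total is at most $r-s$, as required.

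(iii) Cut whenever the current matrix contains no permutation matrix. By König's theorem, its ones are covered by at most $r-1$ rows and columns in total. It is then a Boolean sum of at most $r-1$ rank-one matrices, so it factors through $r-1$.

For each of the other matrices $A$, fix a permutation $\sigma_A$ contained in $A$. The first layer follows $r$ *tracks*. Track $i$ starts each block at position $\xi_i=i$ and moves by $\xi_i^+=\sigma_A(\xi_i)$. Say that the current symbol *links* track $i$ to track $j$ if $A(\xi_i,\xi_j^+)=1$.

At every time each position lies on exactly one track, and a path may always stay on its track. Returns to a previously visited track can therefore be removed from any path. Hence the entry $(i,\xi_j)$ of the open product is $1$ exactly when there are distinct tracks $i=i_0,\dots,i_l=j$, $l\ge0$, that are linked consecutively at strictly increasing times in the block.

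For every sequence of distinct tracks, the second layer has an observer with states $0,\dots,l$. It advances from $a<l$ to $a+1$ when $i_a$ is linked to $i_{a+1}$, and it restarts at every cut. It reaches $l$ exactly when the required links have occurred in order. Since $l\le r-1$, it has at most $r$ states. ∎

Apply Lemma 4 along $r=n,\,n-s,\,n-2s,\dots$ down to $0$, shortening the last step if necessary. For $\mathcal B$ use $s=1$. The empty network is a multiplier for $\mathcal M_0$. This proves the following statement.

*Theorem 3:* Let $P$ have $n\ge2$ states, let $1\le s\le n$, and put $p=\lceil n/s\rceil$. Then $P$ has exact networks within the following bounds.

| Assumption on $P$ | Depth | Local size |
|---|---|---|
| chain-decomposable | $3p$ | $n^{2s}$ |
| chain-decomposable | $p(p+3)$ | $(n+1)\sum_{i\le3s}\binom ni$ |
| none | $3n$ | $\max\{n,3\}$ |

The first two networks have polynomially many observers. The third has $2^{O(n\log n)}$ observers.

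### F. The trade-off

Let $M(n,d)$ be the least number $b$ such that every chain-decomposable machine with $n$ states has an exact network of depth at most $d$ and local size at most $2^b$.

*Theorem 4:* (i) There is an absolute constant $K$ such that, for $n\ge16$ and $1\le d\le n/8$,

$$\frac{n\log(4d)}{32\,d}\ \le\ M(n,d)\ \le\ K\,n\,\min\Big\{\frac{\log n}{d},\ \frac{\log(d+1)}{\sqrt d}\Big\}. \tag{9}$$

In particular, for every fixed $\varepsilon>0$,

$$M(n,d)=\Theta\Big(\frac{n\log n}{d}\Big)\qquad\text{for } n^\varepsilon\le d\le n/8.$$

(ii) Fix $\kappa\ge1$. For all sufficiently large $n$, the least depth at which every $n$-state machine has an exact network of local size at most $n^\kappa$ lies between $n/(64\kappa)$ and $3n$.

*Proof:* (i) The lower bound follows from Theorem 2 and $\lfloor n/(8d)\rfloor\ge n/(16d)$.

For the upper bounds, the monolithic observer gives $M(n,d)\le n$. This settles every bounded range of $d$, so assume $d\ge54$.

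The first row of Theorem 3, with $s=\lceil n/\lfloor d/3\rfloor\rceil=O(n/d)$, gives $M(n,d)\le2s\log n$.

For the second bound, let $p\ge6$ be the largest integer with $p(p+3)\le d$, and put $s=\lceil n/p\rceil$. Then $\lceil n/s\rceil\le p$ and $3s\le n$. The second row of Theorem 3 gives

$$M(n,d)\le\log(n+1)+3s\log\frac{\mathrm e\,n}{3s}=O\Big(\frac{n\log(d+1)}{\sqrt d}\Big).$$

(ii) The upper bound is the third row of Theorem 3. For the lower bound, suppose that $P_n$ has an exact network of depth $d$ and local size at most $n^\kappa$. If $d>n/8$, there is nothing to prove. Otherwise Theorem 2 gives

$$\kappa\log n\ \ge\ \frac{n\log(4d)}{32\,d}.$$

For large $n$ this excludes $d\le\sqrt n$. Thus $\log(4d)\ge\frac12\log n$, and $d\ge n/(64\kappa)$. ∎

## IV. Conclusions

Chain-decomposability guarantees exact fusion by intersection, but it does not guarantee small local observers. In the worst case, adding observers in parallel or changing the fusion rule gains almost nothing. Local memory can instead be traded for depth. For chain-decomposable machines and $n^\varepsilon\le d\le n/8$, the optimal worst-case product of depth and local memory is of order $n\log n$. For arbitrary finite machines, linear depth is sufficient for observers of polynomial size, and in the worst case it is necessary.

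Several questions remain open. The bounds in (9) do not match when $d$ is unbounded and $d=n^{o(1)}$, although their ratio is at most $O(\log n)$. The lower bounds hold a fortiori for the class of all machines, but we have no matching construction for that class at sublinear depth. Finally, our results concern deterministic observers and strings of unbounded length. Randomized observers, bounded horizons and the cost of evaluating the update rules are not covered.

## References

[1] N. Bajcinca and Y. Kouhi, "Decentralized set-valued state estimation and prediction for hybrid systems: A symbolic approach," arXiv:1302.6704, 2013.

[2] N. Bajcinca et al., "Decentralized set-valued state estimation based on non-deterministic chains," arXiv:1302.6683, 2013.

[3] F. Ebrahimnejad, "On the gap between separating words and separating their reversals," arXiv:1605.04835, 2016.

[4] J. Nicol, "Further remarks on separating words," arXiv:2608.30928, 2026.

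[5] S. Margolis and B. Steinberg, "On the minimal faithful degree of Rhodes semisimple semigroups," arXiv:2302.06539, 2023.

[6] K. Krohn and J. Rhodes, "Algebraic theory of machines. I. Prime decomposition theorem for finite semigroups and machines," *Trans. Amer. Math. Soc.*, vol. 116, 1965.

[7] S. Eilenberg, *Automata, Languages, and Machines*, vol. B. Academic Press, 1976.

[8] N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza, "On the expressive power and limitations of multi-layer SSMs," arXiv:2604.14501, 2026.

[9] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[10] J. D. Dixon and B. Mortimer, *Permutation Groups*. Springer, 1996.

[11] A. Dawar and G. Wilsenach, "Symmetric arithmetic circuits," in *Proc. ICALP*, 2020.

[12] J. Rhodes, "Finite binary relations have no more complexity than finite functions," *Semigroup Forum*, vol. 7, 1974.

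[13] A. M. Gaysin and M. V. Volkov, "Block-groups and Hall relations," in *Semigroups, Categories, and Partial Algebras*. Springer, 2021.
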